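# Single Item Lot-Sizing with Round Minimum Order Quantities

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimum order quantities are usually quoted as round numbers, while the proof that they make lot-sizing NP-hard uses numbers with many significant digits. We ask how the complexity depends on these digits. Call a number $M$-round if it is an integer between $0$ and $M$ times an arbitrary power of a fixed base. We consider fixed plus linear ordering costs, linear inventory costs, and arbitrary demands and inventory limits, all time-dependent.

Without backlogging, the problem is solvable in time polynomial in the input size and $M$ if all minimum order quantities and finite capacities are $M$-round. It follows that, for arbitrary bounds, a plan of at most optimal cost can be found in time polynomial in the input size and $1/\delta$ if each order may miss its bounds by a fraction $\delta$. With backlogging, the problem is NP-hard even if every bound has one significant digit. We give a fully polynomial approximation scheme for the total cost, with or without backlogging, whenever each period permits at least one $M$-round quantity between its bounds. Its running time is also polynomial in $M$. Under the strong exponential time hypothesis, the dependence on $M$ cannot be reduced to $M^{1-\eta}$ for any $\eta>0$ in either algorithm.

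## 1 Introduction

Lot-sizing asks when and how much to order so that known demands over $T$ periods are met at the least cost. Wagner and Whitin (1958) solved the problem with unrestricted orders, and Florian and Klein (1971) solved it with a constant capacity. Time-dependent capacities make it NP-hard (Florian et al. 1980). Brahimi et al. (2017) survey the later literature.

A minimum order quantity (MOQ) adds a lower bound, so that the order in period $t$ is either zero or lies in a window $[l_t,u_t]$. Our starting point is the paper *Single Item Lot-Sizing Problem with Minimum Order Quantity*, cited below as SILS. It shows that time-dependent windows make the problem NP-hard even for linear costs, by taking $l_t=u_t$ to be the item sizes of a knapsack instance. It also mentions an MOQ from practice, namely 10,000 chips. Hard knapsack instances need many significant digits, and this MOQ has one. We therefore ask whether the problem stays hard when the supplier quotes round numbers, while demands, inventory limits and costs remain arbitrary.

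We answer this question for fixed plus linear ordering costs and linear inventory costs. Fix a base $\beta$, and call $m\beta^e$ *$M$-round* if $m\in\{0,\dots,M\}$ and $e$ is any integer.

- Without backlogging, the problem with $M$-round MOQ's and capacities is solvable in time polynomial in the input size and $M$ (Proposition 4). No monotonicity is assumed, and the number of distinct bounds is unrestricted.
- For every feasible instance without backlogging, a relative tolerance $\delta$ on the order bounds allows us to reach the optimal cost in time polynomial in the input size and $1/\delta$. Demands and inventory limits are respected exactly (Proposition 5).
- With backlogging, one significant digit already gives an NP-hard problem (Proposition 2). There is nevertheless a fully polynomial time approximation scheme (FPTAS), polynomial also in $M$, whenever each window *contains* an $M$-round number (Proposition 6). This covers round MOQ's with arbitrary capacities, and arbitrary MOQ's with $u_t\ge(1+\delta)l_t$ or with no capacities.

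Earlier polynomial cases are of two main kinds. The first kind uses monotonicity. SILS treats the uncapacitated problem under an ordering condition on prices and MOQ's, and Park and Klabjan (2015) treat non-increasing MOQ's and costs with a constant capacity.

The second kind needs the bounds to have polynomially many distinct sums. It includes constant bounds (SILS; Okhrin and Richter 2011; Hellion et al. 2012) and a fixed number of breakpoints (Koca et al. 2014; Ou 2017; Papadopoulos 2026a). Mehiri et al. (2026) extend this principle to bounds of bounded additive dimension. Several of these works allow concave costs, which we do not.

Round bounds of similar magnitude are small multiples of a common unit and belong to the second kind. The difficulty lies in the unrestricted exponents, which Propositions 5 and 6 need in order to apply to general data. Indeed, Mehiri et al. (2026) use powers of two to show that their state space can be exponential, and so does Papadopoulos (2026b) in a model with discount thresholds. In base two, these are our instances with $M=1$. To our knowledge, none of the three results above was known. Our running times have high degree, and we claim no practical efficiency for them.

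Section 2 states the model and two hardness results. Section 3 develops a dynamic program over orders of magnitude and derives the exact algorithms. Section 4 uses the same dynamic program for the FPTAS.

## 2 Problem Description and Complexity

Period $t\in\{1,\dots,T\}$ has a demand $d_t\ge0$ and a window $[l_t,u_t]$, where $0\le l_t\le u_t$ and $0<u_t\le\infty$. It has inventory limits $\underline I_t\le\overline I_t$, which may be infinite. The fixed cost $f_t$, unit price $p_t$, holding rate $h_t$ and backlogging rate $b_t$ are nonnegative. All finite data are rational, and $\ell$ denotes their encoding length. With $d_{1,t}=d_1+\dots+d_t$ and $X_t=x_1+\dots+x_t$, the problem is

$$
\begin{aligned}
z^*=\min\ &\sum_{t=1}^T\bigl(f_t\mathbf 1[x_t>0]+p_tx_t+h_tI_t^++b_tI_t^-\bigr)\\
&I_t=X_t-d_{1,t},\qquad \underline I_t\le I_t\le\overline I_t&&t=1,\dots,T\\
&x_t\in[l_t,u_t]\cup\{0\}&&t=1,\dots,T.
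\end{aligned}
$$

Here $I^+=\max\{I,0\}$ and $I^-=\max\{-I,0\}$. There is *no backlogging* if $\underline I_t\ge0$ for all $t$. The integer base $\beta\ge2$ is fixed throughout, powers of $\beta$ may have negative exponents, and $M\ge1$ is an integer.

For the algorithms we normalize the instance in three steps.

1. Replace each $u_t=\infty$ by a power of $\beta$ that is at least $l_t$ and at least $d_{1,T}+\max\{0,\underline I_1,\dots,\underline I_T\}$. Cutting a larger order down to this value keeps all later inventories feasible and nonnegative, so it raises no cost.
2. Replace infinite inventory limits by $-d_{1,T}$ and $\sum_tu_t$. If two limits now cross, the instance is infeasible.
3. Append a period with no demand and no costs, with both limits equal to $\overline I_T$, and with a window $[0,\beta^e]$ where $\beta^e\ge\overline I_T-\underline I_T$. Every feasible plan extends to this period for free.

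We may thus assume that all data are finite and that $\underline I_T=\overline I_T$. All order bounds introduced here are $1$-round.

We first show that some dependence on $M$ is unavoidable, even for approximation. We use the following theorem of Abboud et al. (2022). Under the strong exponential time hypothesis (SETH), for every $\eta>0$ there is a $\gamma>0$ such that Subset Sum with $q$ items and target $V$ cannot be solved in time $O(V^{1-\eta}2^{\gamma q})$.

**Proposition 1.** *Consider instances with $M$-round bounds and no backlogging. Unless P = NP, no algorithm with running time polynomial in $\ell$ and $\log M$ has a finite approximation ratio. Under SETH, the same holds for running time $M^{1-\eta}\ell^{O(1)}$, for every $\eta\in(0,1)$.*

*Proof.* Take positive integers $a_1,\dots,a_q\le V$ whose sum is at least $V$. Let $T=q$, $l_t=u_t=a_t$, $d_T=V$ and $h_T=1$. All other demands and costs are zero, and the only inventory limits are $I_t\ge0$. The bounds are $V$-round, and $z^*=0$ exactly when some subset sums to $V$. Any finite ratio therefore decides Subset Sum. Finally, $V^{1-\eta}(q\log V)^{O(1)}=O(V^{1-\eta/2}2^{\gamma q})$ for every $\gamma>0$. □

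Next we show that a kink in the inventory cost restores hardness for round bounds. The kink makes several round lots behave as a single lot of arbitrary size.

**Proposition 2.** *Suppose that $l_t=u_t$ has one significant digit in base $\beta$ for every $t$. The problem is NP-hard*

*(a) with backlogging, no ordering costs, no inventory limits and $h_t=b_t\in\{0,1\}$;*

*(b) without backlogging but with inventory limits, if the holding costs may be nondecreasing concave functions with two linear pieces.*

*Proof.* Let $a_1,\dots,a_q$ be an instance of Partition with sum $A$, and let $C$ be the least power of $\beta$ above $qA$. We call $l_t=u_t$ the lot of period $t$. For $j=1,\dots,q$ in turn, we create a block consisting of

- (i) a period with lot $C$ and demand $C/2$;
- (ii) periods without demand whose lots are powers of $\beta$ summing to $a_j$, read off its expansion in base $\beta$;
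- (iii) a period with lot $2C$ and demand $C+a_j/2$;
- (iv) a period with lot $C$ and demand $C/2$.

Periods of types (i) and (iii) are *marked*. Given a plan, let $\Gamma$ be the sum of $|I_t|$ over the marked periods. Let $F_j\in[0,a_j]$ be the amount ordered in part (ii) of block $j$, and put $Y_j=\sum_{i\le j}(F_i-a_i/2)$. Then $|Y_j|\le A/2$.

The two marked inventories of block $j$ are $\sigma_jC/2+Y_{j-1}$ and $\tau_jC/2+Y_j$, where $\sigma_j$ is an odd integer and $\tau_j=\sigma_j\pm2$. Also, $I_T-Y_q$ is a multiple of $C$, so $I_T=0$ implies $Y_q=0$.

Call the plan *balanced* if $|\sigma_j|=|\tau_j|=1$ for all $j$. In that case $\tau_j=-\sigma_j$, and

$$\Gamma=qC-\sum_{j=1}^q\sigma_j(F_j-a_j/2).\tag{1}$$

Any choice of signs $\sigma_j$ and amounts $F_j\in\{0,a_j\}$ is realized by a balanced plan with $I_T=Y_q$. To obtain it, order in (i) and (iv) if $\sigma_j=1$, and in (iii) if $\sigma_j=-1$. By (1), balanced plans satisfy $|\Gamma-qC|\le A/2$, and equality requires $F_j\in\{0,a_j\}$ for all $j$. Hence each of the values $qC\pm A/2$ is attained by a balanced plan with $I_T=0$ if and only if a partition exists.

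(a) Let $h_t=b_t=1$ in the marked periods and in period $T$, and let all other costs be zero. A plan costs $\Gamma+|I_T|$. An unbalanced plan has $\Gamma\ge(2q+2)C/2-qA>qC$. Thus $z^*\le qC-A/2$ if and only if a partition exists.

(b) Add an initial period whose limits force an order of $C$, so that the inventories become $I'_t=I_t+C$. Require $I'_t\ge0$ in all periods, $I'_t\le2C$ in marked periods, and $I'_T=C$. Every feasible plan is then balanced with $I_T=0$, and the plans constructed above from a partition are feasible.

In marked periods, use the holding cost $2\min\{I'_t,C\}=I'_t+C-|I_t|$. Let $p_t$ be the number of marked periods before $t$, and let all other costs be zero. In the sum of the purchase costs and the marked terms $I'_t$, every $x_t$ has coefficient $2q$. Since the total order quantity is fixed, a plan costs a known constant minus $\Gamma$. Minimizing the cost therefore decides whether $\Gamma=qC+A/2$ is attainable. □

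## 3 A Polynomially Solvable Case

We first solve an auxiliary problem in which each period has a single order of magnitude. We then reduce the problem with round bounds to it.

### 3.1 Dynamic Programming over Orders of Magnitude

The *auxiliary problem* has periods $1,\dots,n$. Each period has at most $H$ *options* and at most $H$ *ranges*. These are nonempty closed bounded intervals with rational endpoints, and each carries a rational *charge* $c(\cdot)$. The ranges of period $n$ are single points. We give period $0$ the range $\{0\}$ with charge zero.

A solution selects, for each period $i\ge1$, an option $P_i$, an order $x_i\in P_i$, and a range $J_i$ that contains $X_i=x_1+\dots+x_i$. The goal is to minimize the total charge.

For a positive integer $N$, the instance is *$N$-scaled* if each period $i\ge 1$ comes with a *unit* $\beta^{e_i}$ such that

$$\text{every option of period } i \text{ lies in } [0,N\beta^{e_i}] \text{ and contains a multiple of } \beta^{e_i}.\tag{2}$$

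We call $e_i$ the *level* of period $i$. We solve $N$-scaled instances in two cases.

**Case 1.** All options in the instance, except at most one, are single points. Charges are arbitrary.

**Case 2.** Charges are nonnegative integers, and only solutions of total charge at most a given integer $B$ are sought.

The algorithm decides the orders from the highest level down. At any level, the undecided orders have a small total. If $X_t$ is far from both ends of its range compared with this total, then period $t$ needs no further attention. Otherwise $X_t$ is near one of a few known values. The periods of the second type cut the horizon into segments that can be optimized separately, and these segments merge as the level falls.

Working scale by scale is the usual approach to knapsack problems with divisible sizes (Verhaegh and Aarts 1997), and its extension to one knapsack constraint with sizes $m\beta^e$ is folklore. Organizing constraints on a path by their slack is familiar from unsplittable flow (Grandoni et al. 2017). Our task is to satisfy $n$ two-sided constraints exactly, with no loss in the objective.

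**Levels and labels.** For an integer $k$, put

$$\Delta_k=nN\beta^k,\qquad R_k(s)=(2s+3)\Delta_k,\qquad \theta_k=(2n+4)\Delta_k.$$

By (2), the orders of level at most $k$ sum to at most $\Delta_k$. Let $[X]_k$ be a multiple of $\Delta_k$ nearest to $X$, with ties broken downward.

Let $Q$ be a common denominator of all endpoints. Choose $k_0\le\min_ie_i$ with $\theta_{k_0}\le1/Q$. Choose $k_1>\max_ie_i$ such that $\theta_{k_1}$ exceeds the length of every range. The number of levels $K=k_1-k_0+1$ can be taken polynomial in the encoding length.

A *$k$-label* of period $t$ is a multiple of $\Delta_k$ within distance $\theta_{k+1}+\Delta_k$ of an endpoint of some range of $t$. Each period has $O(nH)$ such labels.

**Partial plans.** A *$k$-plan on $(s,t]$* selects an option and an order in that option for each $i\in(s,t]$ with $e_i\ge k$. It also selects a range $J_i$ for each $i$ with $s<i<t$. Its charge is the sum of the selected charges. Let $y_i$ be the sum of its orders up to period $i$, and call $y_t$ its *total*. The plan is *safe from $\alpha$* if

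$$[\alpha+y_i-R_k(s),\ \alpha+y_i+R_k(s)]\subseteq J_i\qquad\text{for all } s<i<t.\tag{3}$$

The margin $R_k(s)$ grows with $s$ in order to absorb the rounding errors made to the left of $s$.

**The recursion.** Write $(F\oplus G)(y)=\min_{y'}\{F(y')+G(y-y')\}$. Let $\varphi_i(x)$ be the least charge of an option of period $i$ that contains $x$. A minimum over an empty set is $+\infty$.

For $k_0\le k\le k_1$, for $0\le s<t\le n$, and for $k$-labels $\alpha$ of $s$ and $\omega$ of $t$, we define a function $\Phi_k^{s,t}[\alpha,\omega]$ of a real variable. It equals $+\infty$ outside the *frame*

$$W=[\omega-\alpha-2\Delta_k,\ \omega-\alpha+2\Delta_k].$$

On $W$ it is the pointwise minimum of the following candidates.

- **Start.** If $k=k_1$ and $t=s+1$, take the function that is $0$ at zero and $+\infty$ elsewhere.

- **Refine.** If $k<k_1$, let $i_1,\dots,i_j$ be the periods of level $k$ in $(s,t]$, where possibly $j=0$. For all $(k+1)$-labels $\alpha'$ of $s$ and $\omega'$ of $t$ with $|\alpha-\alpha'|\le\Delta_{k+1}$ and $|\omega-\omega'|\le\Delta_{k+1}$, take
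$$\Phi_{k+1}^{s,t}[\alpha',\omega']\oplus\varphi_{i_1}\oplus\dots\oplus\varphi_{i_j}.$$

- **Join.** For every $v$ with $s<v<t$, every $k$-label $\mu$ of $v$, and every range $J$ of $v$ that contains $[\mu-R_k(v),\mu+R_k(v)]$, take
$$c(J)+\bigl(\Phi_k^{s,v}[\alpha,\mu]\oplus\Phi_k^{v,t}[\mu,\omega]\bigr).$$

The functions are computed by decreasing $k$, and for each $k$ by increasing $t-s$. In Case 2, every value above $B$ is replaced by $+\infty$ as soon as it appears.

**Claim 1.** *Every finite value $\Phi_k^{s,t}[\alpha,\omega](y)$ is the charge of a $k$-plan on $(s,t]$ that has total $y$ and is safe from $\alpha$.*

*Proof.* We use induction in the order of computation. For Start, the empty plan suffices.

For Refine, we add the orders of level $k$ to a $(k+1)$-plan that is safe from $\alpha'$. Adding these orders and replacing $\alpha'$ by $\alpha$ moves the center of each interval in (3) by at most $\Delta_k+\Delta_{k+1}=(\beta+1)\Delta_k$. Its radius decreases by

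$$R_{k+1}(s)-R_k(s)\ge3(\beta-1)\Delta_k\ge(\beta+1)\Delta_k.$$

Hence (3) is preserved.

For Join, we concatenate the two plans and select $J$ in period $v$. Condition (3) is unchanged for $i<v$. The total $y'$ of the left plan lies in its frame, so

$$|\alpha+y'-\mu|\le2\Delta_k\le R_k(v)-R_k(s).$$

Condition (3) for $i=v$ now follows from the choice of $J$. For $i>v$ it follows because the right plan is safe from $\mu$ with margin $R_k(v)$. □

Suppose now that a solution exists, with charge at most $B$ in Case 2, and fix an optimal one. Rounding every $X_t$ down to a multiple of $1/Q$ preserves all constraints $X_t\in J_t$ and $X_t-X_{t-1}\in P_t$. We may therefore assume that each $X_t$ is such a multiple.

Let $\rho_t$ be the distance from $X_t$ to the nearer endpoint of $J_t$. Call $t$ *$k$-critical* if $\rho_t<\theta_k$. A $k$-critical period is also $(k+1)$-critical, and all periods are $k_1$-critical. A period is $k_0$-critical exactly when $\rho_t=0$. In particular, periods $0$ and $n$ are $k_0$-critical.

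**Claim 2.** *Let $s<t$ be $(k+1)$-critical, and suppose that no period strictly between them is $k$-critical. Let $y$ and $c$ be the total and the charge of the $k$-plan that the optimal solution induces on $(s,t]$. Then $\alpha=[X_s]_k$ and $\omega=[X_t]_k$ are $k$-labels, and $\Phi_k^{s,t}[\alpha,\omega](y)\le c$.*

*Proof.* The statement about labels follows from $\rho_s,\rho_t<\theta_{k+1}$. The orders omitted from $y$ sum to at most $\Delta_k$, and each of the two rounding errors is at most $\Delta_k/2$. Thus $y\in W$. In Case 2 we have $c\le B$, so discarding larger values does no harm. It remains to find a candidate with value at most $c$ at $y$. We use induction in the order of computation.

If $k=k_1$, then $t=s+1$ and $y=c=0$, so Start applies.

Let $k<k_1$, and suppose that some $v$ with $s<v<t$ is $(k+1)$-critical. Put $\mu=[X_v]_k$. Since $v$ is not $k$-critical, we have $\rho_v\ge\theta_k\ge R_k(v)+\Delta_k/2$. Hence $J_v$ contains $[\mu-R_k(v),\mu+R_k(v)]$. The induction hypothesis applies to $(s,v]$ and $(v,t]$ at level $k$, and Join gives the bound.

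Otherwise, no period strictly between $s$ and $t$ is $(k+1)$-critical. As $s$ and $t$ are $(k+2)$-critical, the induction hypothesis applies to $(s,t]$ at level $k+1$. For every $X$ we have $|[X]_k-[X]_{k+1}|\le\Delta_{k+1}$, so Refine gives the bound. □

**Claim 3.** *All functions in the computation, including the intermediate ones, are step functions with at most $S$ breakpoints, where $S=O(nN)$ in Case 1 and $S=O(nN(B+1))$ in Case 2.*

*Proof.* Call a function a *bar* if it is constant on a closed bounded interval and $+\infty$ elsewhere. The operation $\oplus$ distributes over minima, and it turns two bars into a bar on the sum of their intervals. Every function at level $k$ is therefore a minimum of finitely many bars. Their intervals arise from $\{0\}$ and from options of level at least $k$ by taking sums and by intersecting with frames of level at least $k$.

Call the multiples of $\beta^k$ *grid points*. The endpoints of these frames are grid points. Each function at level $k$ is finite only within an interval of length at most $4\Delta_{k+1}+\Delta_k$, which contains $O(nN)$ grid points.

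In Case 1, each single-point option involved is a grid point by (2). A bar that does not use the exceptional option thus sits on one grid point. A bar that uses the exceptional option $[l,u]$ uses it once, so its endpoints lie in $\beta^k\mathbb Z+\{0,l,u\}$. This leaves $O(nN)$ possible breakpoints.

In Case 2, we show that the interval of every bar contains a grid point. This holds for options by (2), and it is preserved by sums. It is also preserved by a nonempty intersection with a frame: if the grid point is cut off, then the intersection contains an endpoint of the frame. Consequently, for each $j\in\{0,\dots,B\}$, every connected component of the set where the function is at most $j$ contains a grid point. Each of these $B+1$ sets has $O(nN)$ components, and together they determine the function. □

**Proposition 3.** *In Cases 1 and 2, an $N$-scaled instance can be solved, or shown to have no solution of the required kind, with $O(Kn^6H^3S^2\log S)$ operations on numbers of polynomial length.*

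*Proof.* After computing all functions, build an acyclic network with a node $(t,E)$ for each endpoint $E$ of a range of period $t$. For $s<t$, the arc from $(s,E)$ to $(t,E')$ has length

$$\Phi_{k_0}^{s,t}\bigl[[E]_{k_0},[E']_{k_0}\bigr](E'-E)+\min\{c(J): J\text{ is a range of }t,\ E'\in J\}.$$

A $k_0$-plan decides all orders in its segment, and $|E-[E]_{k_0}|\le R_{k_0}(s)$. By Claim 1, every path of finite length from $(0,0)$ to a node of period $n$ thus gives a solution whose charge is that length. Conversely, the $k_0$-critical periods of the optimal solution define a path through the nodes $(t,X_t)$. By Claim 2, its length is at most the optimal charge. A shortest path therefore gives an optimal solution, which is recovered by tracing back the recursion. In Case 2 we report that no solution exists if the shortest length exceeds $B$.

By Claim 3, each function can be stored as a minimum of $O(S)$ bars, namely its breakpoints and the closures of its steps. One operation $\oplus$ is then a lower envelope of $O(S^2)$ bars, which a sweep finds in time $O(S^2\log S)$. The Join steps dominate, and only the cheapest admissible $J$ matters in each. At each of the $K$ levels there are $O(n^3)$ triples of periods, each with $O((nH)^3)$ triples of labels.

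Finally, every finite value is a sum of at most $2n$ charges. Every breakpoint is a multiple of $1/(Q\beta^{|k_0|})$ with polynomial encoding length. □

### 3.2 Round MOQ's and Capacities

We return to lot-sizing under the following assumption.

**Assumption A1.** *There is no backlogging, and every $l_t$ and every finite $u_t$ is $M$-round.*

Proposition 3 does not apply directly, because $l_t$ and $u_t$ may have very different orders of magnitude. We show that, after a small enumeration, only one of them matters in all periods but one.

As in SILS, put $\pi_t=p_t+h_t+\dots+h_T$. Up to an additive constant, a plan costs

$$\sum_{t=1}^T\bigl(f_t\mathbf 1[x_t>0]+\pi_tx_t\bigr).\tag{4}$$

Write $i\prec j$ if $(\pi_i,i)$ is lexicographically smaller than $(\pi_j,j)$. A period $t$ is a *regeneration point* if $t=0$ or $I_t\in\{\underline I_t,\overline I_t\}$. By the normalization, $T$ is always one. The periods $(s,t]$ between consecutive regeneration points form a *production sequence*.

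The next claim is a form of the classical property that a sequence has at most one fractional order (Florian and Klein 1971; Love 1973; SILS, Claim 1). With linear costs, it also tells us which bound each other period uses.

**Claim 4.** *A feasible instance has an optimal plan in which every production sequence contains a period $r$ with the following property. For every other period $i$ of the sequence, $x_i\in\{0,u_i\}$ if $i\prec r$, and $x_i\in\{0,l_i\}$ if $r\prec i$.*

*Proof.* Let $O$ be the set of periods with a positive order in some optimal plan. Consider the polytope of feasible plans with $x_i\in[l_i,u_i]$ for $i\in O$ and $x_i=0$ otherwise. Choose a point of it that lexicographically minimizes $(\sum_i\pi_ix_i,\sum_i i\,x_i)$. This plan is optimal, since it pays no fixed cost outside $O$.

Suppose that $i,j\in O$ lie in the same sequence, with $i\prec j$, $x_i<u_i$ and $x_j>l_j$. Moving a small amount from order $j$ to order $i$ changes only inventories that are strictly between their limits. It also lowers the lexicographic objective. Hence no such pair exists.

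Let $r$ be the $\prec$-first period of the sequence that lies in $O$ and has $x_r<u_r$. If there is none, let $r$ be the $\prec$-last period of the sequence. In both cases $r$ has the stated property. □

**Proposition 4.** *Under Assumption A1, an optimal plan can be found, or infeasibility detected, in time polynomial in $\ell$ and $M$.*

*Proof.* Consider a network with the node $(0,0)$ and the nodes $(t,d_{1,t}+\underline I_t)$ and $(t,d_{1,t}+\overline I_t)$ for $t\ge1$. For nodes $(s,E)$ and $(t,E')$ with $s<t$, and for each $r\in(s,t]$, we define an auxiliary instance on the periods $(s,t]$.

- Every period has the option $\{0\}$ with charge zero.
- Period $r$ also has the option $[l_r,u_r]$ with charge $f_r$.
- Each period $i\ne r$ also has the option $\{w_i\}$ with charge $f_i+(\pi_i-\pi_r)w_i$. Here $w_i=u_i$ if $i\prec r$, and $w_i=l_i$ otherwise.
- Each period $i<t$ has the single range $[d_{1,i}+\underline I_i-E,\ d_{1,i}+\overline I_i-E]$. Period $t$ has the range $\{E'-E\}$. All ranges have charge zero.

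Put $w_r=u_r$, and write each $w_i$ as $m_i\beta^{e_i}$ with $m_i\le M$. With the units $\beta^{e_i}$, the instance is $M$-scaled and falls under Case 1.

Let the arc from $(s,E)$ to $(t,E')$ have as its length the minimum, over $r$, of $\pi_r(E'-E)$ plus the optimal charge. The orders of any auxiliary solution sum to $E'-E$. Their contribution to (4) is therefore at most $\pi_r(E'-E)$ plus their charge, with equality if zero orders use the free option $\{0\}$.

Every path of finite length from $(0,0)$ to the node of period $T$ thus gives a feasible plan whose cost (4) is at most the length of the path. By Claim 4, the regeneration points of some optimal plan give a path no longer than its cost (4). A shortest path hence solves the problem.

We call Proposition 3 $O(T^3)$ times, with $H=2$ and $S=O(TM)$. This takes $O(KT^{11}M^2\log(2TM))$ operations, where $K$ is polynomial in $\ell$ and $\log M$. □

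### 3.3 General Bounds with a Tolerance

Every positive number is close, in relative terms, to a round one. This gives a dual approximation in the sense of Hochbaum and Shmoys (1988), with no assumption on the bounds.

**Proposition 5.** *Let a feasible instance without backlogging and a rational $\delta\in(0,1)$ be given. In time polynomial in the input size and $1/\delta$, one can find a plan that meets all demands and inventory limits, costs at most $z^*$, and satisfies $x_t\in[(1-\delta)l_t,(1+\delta)u_t]\cup\{0\}$ for all $t$.*

*Proof.* For a finite positive bound $w$, let $g$ be the largest power of $\beta$ with $g\le\delta w$. Then $w/g<\beta/\delta$. The numbers $g\lfloor w/g\rfloor$ and $g\lceil w/g\rceil$ are therefore $\lceil\beta/\delta\rceil$-round, and both are within $\delta w$ of $w$. Round each positive MOQ down and each finite capacity up in this way. All feasible plans remain feasible, and Proposition 4 solves the new instance. □

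Two special cases are worth noting. The uncapacitated problem with arbitrary MOQ's and prices can be solved at no loss in cost if the supplier accepts orders one percent below the MOQ. The classical capacitated problem, where $l_t=0$, can be solved at no loss in cost with one percent of extra capacity in each period. Both algorithms run in polynomial time.

## 4 Fully Polynomial Approximation Scheme

Van Hoesel and Wagelmans (2001) and Chubanov et al. (2006) give FPTAS's for capacitated lot-sizing with costs more general than ours, but without MOQ's. Chauhan et al. (2005) allow MOQ's under a single covering constraint.

SILS gives an FPTAS for arbitrary windows with backlogging. Its objective has no holding term, because the holding rates are folded into the prices and the resulting constant is dropped. Its guarantee therefore refers to $z^*+\sum_th_td_{1,t}$, which can be arbitrarily larger than $z^*$. Proposition 1 shows that no guarantee relative to $z^*$ is possible for arbitrary windows unless P = NP. In this section we obtain one under a weak condition on the windows, and we also allow inventory limits.

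### 4.1 Preliminaries

**Assumption A2.** *Every window $[l_t,u_t]$ contains an $M$-round number.*

The endpoints of the window need not be round, and neither do the orders. An exact polynomial algorithm is unlikely under A2. With backlogging this follows from Proposition 2. Without backlogging, A2 includes the NP-hard case $l_t=0$ of Florian et al. (1980).

We measure costs in multiples of a small amount, as van Hoesel and Wagelmans (2001) and SILS do. Given $\epsilon\in(0,1]$ and an estimate $Z>0$ of $z^*$, put

$$\kappa=\frac{\epsilon Z}{6T},\qquad B=\lceil6T/\epsilon\rceil+3T.$$

We define an auxiliary instance $\mathcal A(Z)$. Period $t$ has the option $\{0\}$ with charge zero. For $j=1,\dots,B$, it has the option

$$P_{t,j}=\{x\in[l_t,u_t]:p_t(x-l_t)\le j\kappa\}\quad\text{with charge}\quad\lceil(f_t+p_tl_t)/\kappa\rceil+j.$$

For $j=0,\dots,B$, it has the range

$$J_{t,j}=\{d_{1,t}+I:\ \underline I_t\le I\le\overline I_t,\ h_tI^++b_tI^-\le j\kappa\}\quad\text{with charge}\quad j.$$

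Empty ranges and options of charge above $B$ are deleted. The remaining sets are closed intervals, and the ranges of period $T$ are single points by the normalization.

**Claim 5.** *Under Assumption A2, the instance $\mathcal A(Z)$ is $N$-scaled with $N=\max\{M+\beta,\beta B\}$. Its units can be found in polynomial time.*

*Proof.* Fix $t$. The option $\{0\}$ satisfies (2) for any unit, and every other option contains $P_{t,1}$.

Suppose first that $P_{t,1}=[l_t,u_t]$. Let $g$ be the largest power of $\beta$ that has a positive multiple in the window. It exists by A2 and $u_t>0$, and it is found by scanning the powers downward from $u_t$. Since $(l_t,u_t]$ contains no multiple of $\beta g$, we have $u_t-l_t<\beta g$. If $l_t>0$, the window contains a positive number $m\beta^e$ with $m\le M$. Then $\beta^e\le g$, and so $l_t\le Mg$. This inequality also holds if $l_t=0$. Hence $u_t\le(M+\beta)g$, and $g$ is a valid unit.

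Otherwise $p_t>0$ and $P_{t,1}$ has length $\kappa/p_t$. Let $g$ be the largest power of $\beta$ with $g\le\kappa/p_t$. Then $P_{t,1}$ contains a multiple of $g$. Every $x$ in an option of charge at most $B$ satisfies $p_tx\le B\kappa$, and so $x\le\beta Bg$. □

**Claim 6.** *A solution of $\mathcal A(Z)$ with charge $c$ is a feasible plan of cost at most $\kappa c$. If $z^*\le Z$, then $\mathcal A(Z)$ has a solution of charge at most $z^*/\kappa+3T\le B$.*

*Proof.* The cost of any order in an option is at most $\kappa$ times the charge of that option, and the same holds for ranges. This proves the first statement.

For the second, take an optimal plan. Assign each zero order to $\{0\}$. Assign each positive order $x_t$ to $P_{t,j}$ with $j=\max\{1,\lceil p_t(x_t-l_t)/\kappa\rceil\}$, whose charge is at most $(f_t+p_tx_t)/\kappa+2$. Assign $X_t$ to $J_{t,j}$ with $j=\lceil(h_tI_t^++b_tI_t^-)/\kappa\rceil$. The total charge is at most $z^*/\kappa+3T\le B$. In particular, all of these options and ranges are present in $\mathcal A(Z)$. □

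### 4.2 The Approximation Scheme

Let $Q_0$ be a common denominator of the data. Take an optimal plan, and fix its ordering periods and the signs of its inventories. What remains is a linear program with difference constraints in the variables $X_t$. By total unimodularity, it has an optimal solution in multiples of $1/Q_0$. Hence either $z^*=0$ or $Q_0^{-2}\le z^*\le\overline Z$, where

$$\overline Z=\sum_{t=1}^T\Bigl(f_t+p_tu_t+(h_t+b_t)\max\{|\underline I_t|,|\overline I_t|\}\Bigr).$$

The scheme is as follows.

**Step 1.** Test whether a plan of cost zero exists. Give period $t$ the range $J_{t,0}$, which does not depend on $Z$, and the option $\{0\}$. Add the option $[l_t,u_t]$ if $f_t=p_t=0$. Let all charges be zero, and apply Proposition 3 in Case 2 with $B=0$. If there is a solution, return it.

**Step 2.** For every power of two $Z$ in $[Q_0^{-2},2\overline Z]$, solve $\mathcal A(Z)$ by Proposition 3 in Case 2.

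**Step 3.** Return the cheapest plan found. If there is none, report infeasibility.

**Proposition 6.** *Under Assumption A2, with or without backlogging, the scheme returns a feasible plan of cost at most $(1+\epsilon)z^*$ or correctly reports infeasibility. Its running time is polynomial in the input size, $M$ and $1/\epsilon$.*

*Proof.* The instance in Step 1 is $(M+\beta)$-scaled by the first part of the proof of Claim 5. Its solutions are exactly the feasible plans of cost zero.

If the instance is feasible and $z^*>0$, then some estimate in Step 2 satisfies $z^*\le Z\le2z^*$. By Claims 5 and 6, that run returns a feasible plan of cost at most

$$z^*+3T\kappa=z^*+\epsilon Z/2\le(1+\epsilon)z^*.$$

Any plan returned by another run is also feasible, by Claim 6. So the scheme reports infeasibility exactly when no feasible plan exists.

There are polynomially many runs. Each has $H\le B+1$ and $S=O(TB(M+B))$, where $B=O(T/\epsilon)$. By Proposition 3, a run takes $O\bigl(KT^{13}\epsilon^{-5}(M+T/\epsilon)^2\log S\bigr)$ operations. □

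In particular, the total cost admits an FPTAS in each of the following settings.

1. The MOQ's have a bounded number of significant digits, and the capacities are arbitrary.
2. The MOQ's are arbitrary, and there are no capacities. Every window then contains a power of $\beta$, so $M=1$.
3. The MOQ's are arbitrary, and $u_t\ge(1+\delta)l_t$ for some $\delta\in(0,1)$ with $1/\delta$ polynomially bounded. Rounding $l_t$ up as in Proposition 5 shows that $M=\lceil\beta/\delta\rceil$ suffices.

Different periods may belong to different settings. The returned plan respects every MOQ, capacity and inventory limit exactly.

## 5 Conclusion

For fixed plus linear ordering costs and linear holding costs, the hardness of lot-sizing with MOQ's comes from the precision with which the order bounds are stated. Without backlogging, round bounds give a polynomial problem, and for arbitrary bounds a small tolerance suffices to reach the optimal cost. Backlogging makes even one-digit bounds NP-hard, but one round quantity in each window is enough for an FPTAS on the total cost.

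Three questions remain open. The exponents of $T$ can probably be reduced a great deal. The dependence on $M$ is essentially quadratic, while the lower bound is essentially linear. Finally, we do not know whether Proposition 5 holds with backlogging.

## References

Abboud, A., Bringmann, K., Hermelin, D., and Shabtay, D. (2022). SETH-based lower bounds for Subset Sum and Bicriteria Path. *ACM Transactions on Algorithms*, 18(1), Article 6.

Brahimi, N., Absi, N., Dauzère-Pérès, S., and Nordli, A. (2017). Single-item dynamic lot-sizing problems: An updated survey. *European Journal of Operational Research*, 263:838–863.

Chauhan, S. S., Eremeev, A. V., Romanova, A. A., Servakh, V. V., and Woeginger, G. J. (2005). Approximation of the supply scheduling problem. *Operations Research Letters*, 33:249–254.

Chubanov, S., Kovalyov, M. Y., and Pesch, E. (2006). An FPTAS for a single-item capacitated economic lot-sizing problem with monotone cost structure. *Mathematical Programming*, 106:453–466.

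Florian, M. and Klein, M. (1971). Deterministic production planning with concave costs and capacity constraints. *Management Science*, 18:12–20.

Florian, M., Lenstra, J. K., and Rinnooy Kan, A. H. G. (1980). Deterministic production planning: Algorithms and complexity. *Management Science*, 26:669–679.

Grandoni, F., Mömke, T., Wiese, A., and Zhou, H. (2017). To augment or not to augment: Solving unsplittable flow on a path by creating slack. In *Proceedings of the 28th ACM-SIAM Symposium on Discrete Algorithms*.

Hellion, B., Mangione, F., and Penz, B. (2012). A polynomial time algorithm to solve the single-item capacitated lot sizing problem with minimum order quantities and concave costs. *European Journal of Operational Research*, 222:10–16.

Hochbaum, D. S. and Shmoys, D. B. (1988). A polynomial approximation scheme for scheduling on uniform processors: Using the dual approximation approach. *SIAM Journal on Computing*, 17:539–551.

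Koca, E., Yaman, H., and Aktürk, M. S. (2014). Lot sizing with piecewise concave production costs. *INFORMS Journal on Computing*, 26:767–779.

Love, S. F. (1973). Bounded production and inventory models with piecewise concave costs. *Management Science*, 20:313–318.

Mehiri, E.-M., Absi, N., and Suzanne, E. (2026). Grid theory and polynomiality in dynamic lot-sizing. arXiv:2610.03559.

Okhrin, I. and Richter, K. (2011). An $O(T^3)$ algorithm for the capacitated lot sizing problem with minimum order quantities. *European Journal of Operational Research*, 211:507–514.

Ou, J. (2017). Improved exact algorithms to economic lot-sizing with piecewise linear production costs. *European Journal of Operational Research*, 256:777–784.

Papadopoulos, K. (2026a). Monge matrix searching for lot sizing with piecewise-concave production costs. arXiv:2610.03277.

Papadopoulos, K. (2026b). Critical-state algorithms for lot sizing with all-units discounts and variable inventory bounds. arXiv:2610.23253.

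Park, Y. W. and Klabjan, D. (2015). Lot sizing with minimum order quantity. *Discrete Applied Mathematics*, 181:235–254.

SILS. *Single Item Lot-Sizing Problem with Minimum Order Quantity*. Manuscript.

van Hoesel, C. P. M. and Wagelmans, A. P. M. (2001). Fully polynomial approximation schemes for single-item capacitated economic lot-sizing problems. *Mathematics of Operations Research*, 26:339–357.

Verhaegh, W. F. J. and Aarts, E. H. L. (1997). A polynomial-time algorithm for knapsack with divisible item sizes. *Information Processing Letters*, 62:217–221.

Wagner, H. M. and Whitin, T. M. (1958). Dynamic version of the economic lot size model. *Management Science*, 5:89–96.
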